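# Chaotic regularization trades off against signal in large noise-free tanh and erf networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Chaos in networks of binary neurons produces a jump in the kernel, which regularizes a linear readout while information about the stimulus survives. Can rate neurons do the same if their gain and readout time are chosen freely? We study infinitely large, noise-free networks with independent Gaussian couplings that receive the stimulus as their initial state. For tanh and erf neurons the answer is no. Uniformly in gain and time, the kernel is Hölder continuous with an exponent bounded below by a fixed power of its linear signal fraction, and every limit of such kernels that has a jump has lost its entire smooth part. The bound is optimal up to the value of the power. At infinite gain we find the Hölder exponent exactly. For stimuli uniform on a sphere of dimension $d\ge2$, it gives a power-law spectrum whose exponent falls continuously from $1+2/d$ towards $1$ with readout time. The trade-off does not extend uniformly to all sigmoids. Suitable sums of two tanh functions produce a fixed drop of the kernel at arbitrarily fine resolution while keeping almost all of the signal, at a readout time logarithmic in the resolution.

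## I. Introduction

A readout trained on noisy labels makes two opposing demands on a neural code. Responses to similar stimuli should be correlated, so that the readout can generalize. Each response should also have a private component, which absorbs the noise in its label. Bauer, Keup, Kadmon, and Helias [1] showed that chaotic binary networks meet both demands. Their kernel has a smooth base and a jump at identical stimuli, and the jump acts as a ridge penalty. They also argued, from mean-field kernels at selected gains, that rate networks lose expressivity when they imitate this effect. How far can the imitation be improved?

Existing theory does not settle this question. The Lyapunov exponents of random rate networks are well understood [2–5], but they describe infinitesimal perturbations of a stationary state. The largest one grows logarithmically with the gain [2,3], so it gives no bound that is uniform in the gain. At infinite gain it diverges, just as in binary networks [6,7]. Exact roughness exponents are known for feedforward networks of step neurons, where each layer halves the exponent [8,9]. Those calculations compose a scalar map, whereas a rate network couples all pairs of past times.

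Here we prove a lower bound on the cost of imitation and give two examples that mark its limits. We consider infinitely large, noise-free random networks in which the stimulus sets the initial state. Suppose the normalized kernel must drop by a fixed amount between input overlaps $1$ and $1-\epsilon$. A tanh or erf network can then retain at most a fraction of order $[\log(1/\epsilon)]^{-c}$ of linear signal, whatever its gain and readout time. For small drops, step neurons attain this scaling with a different power. Neurons that add a small steep component to a nearly linear response avoid the vanishing of the signal altogether.

Section II introduces the model. Section III states the lower bound and the two examples. All proofs are in the appendices.

## II. Background

### A. Rate networks and their kernel

We use the continuous model of Ref. [1] without noise, with time in units of the neuronal time constant:

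$$\dot\phi_i=-\phi_i+T\Big(\sum_jJ_{ij}\phi_j\Big),\qquad J_{ij}\overset{\rm i.i.d.}{\sim}\mathcal N(0,g^2/N).\tag{1}$$

A unit stimulus vector $\boldsymbol x$ sets $\boldsymbol\phi(0)=V\boldsymbol x$, where $V$ has independent standard Gaussian entries and is independent of $J$. We absorb the gain by writing $f(y)=T(gy)$. For tanh and erf, $g=\infty$ means $f=\operatorname{sign}$.

Let $Q_{tt'}(u)$ be the overlap per neuron of the responses to two stimuli with $\boldsymbol x\cdot\boldsymbol x'=u$. Put $\sigma_t^2=Q_{tt}(1)$ and $\rho_{tt'}(u)=Q_{tt'}(u)/\sigma_t\sigma_{t'}$. For $N\to\infty$, the two-replica mean-field equation [1,7] is

$$e^{t+t'}Q_{tt'}(u)=u+\int_0^t\!\!\int_0^{t'}e^{r+r'}F_{rr'}\big(\rho_{rr'}(u)\big)\,dr'dr.\tag{2}$$

Here $F_{rr'}(\rho)=\langle f(\sigma_rX)f(\sigma_{r'}Y)\rangle$ for standard Gaussians $X,Y$ with correlation $\rho$. Because a readout can rescale the activity, we normalize the kernel:

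$$k_t(u)=Q_{tt}(u)/\sigma_t^2.\tag{3}$$

For Lipschitz $f$, this is the large-$N$ kernel of Eq. (1). For discontinuous $f$, we take $N\to\infty$ in the Euler discretization and then let the time step vanish. Our results hold for every subsequential limit (Appendix A).

### B. Measuring regularization and signal

We call $1-k_t(1-\epsilon)$ the *drop at resolution* $\epsilon$. In the binary network it stays positive as $\epsilon\to0$, and its limit is the effective ridge [1].

The *signal fraction*

$$a_t=k_t'(0)\in(0,1]\tag{4}$$

is the weight of the linear term in the kernel. It corresponds to the coefficient $a$ in the effective kernel $a\,u+b\,\delta_{\boldsymbol x\boldsymbol x'}$ of Ref. [1].

## III. Results

### A. No gain and no readout time combine a jump with signal

The first result constrains the shape of the kernel. Neither the gain nor the time enters its constants.

**Theorem 1.** *Let $T$ be tanh or erf in the model of Sec. II. There are constants $c,C>0$ such that, for all $g\in(0,\infty]$, $t\ge0$, $\epsilon\in(0,1]$, and $u\in[0,1)$,*

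$$1-k_t(1-\epsilon)\le C\,\epsilon^{\,c\,a_t^{C}},\qquad k_t(u)\le a_t^{\,c(1-u)}.\tag{5}$$

Since $a_t\ge e^{-2t}$, a drop of at least $\Delta$ at resolution $\epsilon<1$ requires

$$a_t\le C_\Delta[\log(1/\epsilon)]^{-1/C},\qquad t\ge\frac{\log\log(1/\epsilon)}{2C}-C_\Delta.\tag{6}$$

*Kernel picture.* Take any sequence of gains and times along which the kernels converge pointwise on $[0,1]$. If $a_t$ stays away from zero along a subsequence, the first inequality in Eq. (5) excludes a jump. Otherwise, the second forces the limit to vanish on $[0,1)$. The only limit with a jump is therefore the white-noise kernel. The kernel of the binary network, which has a jump and a nonzero base, is not such a limit.

*Network picture.* The following intuition underlies the proof in Appendix C. When two replicas are at squared distance $\epsilon$, a fraction $\sqrt\epsilon$ of neurons lie on opposite sides of threshold. A binary neuron turns such a disagreement into a difference of order one, so $\dot\epsilon\sim\sqrt\epsilon$ [6,7]. A rate neuron integrates the disagreement only until both inputs have crossed. As long as the inputs keep moving, this limits growth to $\dot\epsilon\lesssim\epsilon\log(1/\epsilon)$, too slow to leave zero in finite time. The main work is to show that at high gain the inputs keep moving at all times, and that at every gain the signal decays while the roughness builds up.

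### B. Step neurons are nearly optimal and have a tunable power-law spectrum

At infinite gain, the roughness of the kernel follows exactly from the root-mean-square activity $\sigma_t$ of a single replica.

**Theorem 2.** *Let $f=\operatorname{sign}$ in the model of Sec. II.*

*(a) For each fixed $t>0$, $1-k_t(1-\epsilon)=\epsilon^{\beta_t+o(1)}$ as $\epsilon\to0$, where*

$$\beta_t=\exp\left(-\frac2\pi\int_0^t\frac{ds}{\sigma_s\sqrt{1-(\sigma_s+\dot\sigma_s)^2}}\right).\tag{7}$$

*This exponent satisfies $e^{-21t}\le\beta_t\le e^{-2t/\pi}\le a_t^{1/\pi}$.*

*(b) For fixed $t>0$ and stimuli uniform on the sphere $S^d$, $d\ge2$, the ranked eigenvalues of the kernel obey*

$$\lambda_n=n^{-\nu_t+o(1)},\qquad \nu_t=1+2\beta_t/d.\tag{8}$$

*(c) There are $\Delta,C>0$ such that, for all small $\epsilon$, the drop at resolution $\epsilon$ reaches $\Delta$ at some time $t\le C\log\log(1/\epsilon)$. At that time $a_t\ge[\log(1/\epsilon)]^{-2C}$.*

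Part (a) shows that the Hölder exponent in Eq. (5) must vanish as a power of $a_t$. Part (c) matches both bounds in Eq. (6) up to constants, for small $\Delta$. An all-or-nothing nonlinearity is thus not enough to produce a jump.

The exponent $\nu_t$ starts at the border $1+2/d$ for differentiable codes [10] and approaches $1$ exponentially. Equation (7) is a recurrent, continuous-time counterpart of the layerwise halving in Refs. [8,9]. Exponentially decaying Hölder exponents are also known for flows of log-Lipschitz vector fields [11], and we use the same Osgood-type integration. The proof is in Appendix D.

### C. A small steep component preserves the signal

Theorem 1 varies the gain at a fixed shape of the transfer function. Its conclusion fails if the shape may vary too, even among smooth, bounded, increasing functions.

**Theorem 3.** *For every $\eta\in(0,1/2)$ there are $\Delta,C>0$ with the following property. For every sufficiently small $\epsilon$ there are $\mu\in(0,1)$ and $M<\infty$ such that the model of Sec. II with $g=1$ and*

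$$T(h)=(1-\mu)M\tanh(h/M)+\mu\tanh(Mh)\tag{9}$$

*has, at a time $t\le C\log(1/\epsilon)$,*

$$a_t\ge1-\eta\qquad\text{and}\qquad1-k_t(1-\epsilon)\ge\Delta.$$

The drop $\Delta$ does not depend on $\epsilon$. As $\epsilon\to0$, a subsequence of these kernels therefore converges to a kernel that has a jump and is at least $(1-\eta)u$ on $[0,1)$.

Intuitively, the network is nearly linear and critical, so it loses signal only at rate $\mu^2$. Its state also rotates slowly, and neurons linger near the small step. Over the relevant range, $L=\log(1/\epsilon)$ then decreases at a rate of order $\mu^2L^2$. This law brings any initial value of $L$ down to order one within the lifetime $\mu^{-2}$ of the signal. Appendix E proves the required lower bound on the growth.

## IV. Discussion

For tanh and erf neurons, the loss of expressivity described in Ref. [1] cannot be removed by tuning the gain or the readout time. It sets in slowly, since the best attainable signal fraction falls only as a power of $\log(1/\epsilon)$. It is also not a consequence of continuous signaling as such. Smooth monotone neurons can approach a kernel with both a jump and signal, although our construction needs a diverging readout time where binary neurons need a time of order one.

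The results concern kernels at infinite network size, rather than the test error on a particular task. They do not cover noise or sustained input. We have not determined the optimal power in Eq. (6), and the drop guaranteed by Theorem 3 may be small. Finding the largest drop that monotone neurons can achieve at a given signal fraction is a natural next step.

## References

1. J. Bauer, C. Keup, J. Kadmon, and M. Helias, *Discrete signaling mediates chaotic regularization in recurrent neural networks*, arXiv:2606.04426.
2. H. Sompolinsky, A. Crisanti, and H. J. Sommers, Phys. Rev. Lett. **61**, 259 (1988).
3. A. Crisanti and H. Sompolinsky, Phys. Rev. E **98**, 062120 (2018).
4. J. Schuecker, S. Goedeke, and M. Helias, Phys. Rev. X **8**, 041029 (2018).
5. D. G. Clark, *Lyapunov spectrum of random neural networks*, arXiv:2610.12426.
6. C. van Vreeswijk and H. Sompolinsky, Neural Comput. **10**, 1321 (1998).
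7. C. Keup, T. Kühn, D. Dahmen, and M. Helias, Phys. Rev. X **11**, 021064 (2021).
8. A. Bietti and F. Bach, *Deep equals shallow for ReLU networks in kernel regimes*, arXiv:2009.14397.
9. S. Di Lillo, D. Marinucci, M. Salvi, and S. Vigogna, *Fractal and regular geometry of deep neural networks*, arXiv:2504.06250.
10. C. Stringer, M. Pachitariu, N. Steinmetz, M. Carandini, and K. D. Harris, Nature **571**, 361 (2019).
11. H. Bahouri and J.-Y. Chemin, Arch. Ration. Mech. Anal. **127**, 159 (1994).
12. G. Yang, *Wide feedforward or recurrent neural networks of any architecture are Gaussian processes*, NeurIPS (2019).
13. J. T. Chalker and B. Mehlig, Phys. Rev. Lett. **81**, 3367 (1998).
14. D. E. Amos, Math. Comp. **28**, 239 (1974).
15. D. Azevedo and V. A. Menegatto, J. Approx. Theory **177**, 57 (2014).
16. G. Szegő, *Orthogonal Polynomials* (AMS, 1975), Sec. 7.33.

## Appendix A: Mean-field solutions

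Positive constants $c,C$ may change from line to line, and $\asymp$ means equality up to such factors. The symbol $Z$ denotes a standard Gaussian, and $\|\cdot\|$ is the $L^2$ norm.

**Positivity.** Every $f$ used here is a nonnegative combination of $y$, $\operatorname{sign}y$, $\tanh(by)$, and $\operatorname{erf}(by)$ with $b>0$. It satisfies $\|f(\sigma Z)\|\le1$ for $\sigma\le1$. Let $f_n(t)$ be the coefficients of $f(\sigma_tZ)$ in the orthonormal Hermite basis. Mehler's formula gives

$$F_{rs}(\rho)=\sum_nf_n(r)f_n(s)\rho^n.$$

Tanh and erf are positive superpositions of sines:

$$\tanh y=\int_0^\infty\frac{\sin\omega y}{\sinh(\pi\omega/2)}d\omega,\qquad \operatorname{erf}y=\frac2\pi\int_0^\infty e^{-\omega^2/4}\frac{\sin\omega y}{\omega}d\omega.$$

The other two functions are limits of rescaled tanh functions. Hence $f_n$ vanishes for even $n$, and $(-1)^{(n-1)/2}f_n\ge0$ for odd $n$. Thus $F_{rs}$ is an odd power series with nonnegative coefficients.

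Call a function of $(t,t')$ *positive* if it is positive semidefinite and has nonnegative values. By a *solution* we mean a solution of Eq. (2) with these properties:

- It is continuous in time and odd in $u$.
- For $|u|<1$ it is a power series in $u$ with positive coefficients.
- $Q(1)$ minus any finite sum of these coefficients is positive.

All proofs apply to every solution.

**Relation to the network.** We use the master theorem of Ref. [12]. It covers finitely many multiplications by a Gaussian matrix, alternating with measurable coordinatewise maps of at most polynomial growth. It states that empirical averages converge almost surely to those of a scalar process. In this process the matrix products are jointly Gaussian and independent of the initial vectors, with covariance $g^2$ times the overlaps of the multiplied vectors.

For the Euler network this gives the discretized Eq. (2). The positivity properties follow by induction and the Schur product theorem. The overlaps are uniformly Lipschitz in time and bounded by $1$ for complex $|u|\le1$. By Arzelà–Ascoli, subsequences converge as the time step vanishes. The limits are solutions, because $F$ is continuous in the variances and the correlation. The same argument shows that solutions for Eq. (9) have subsequences converging to solutions for its $M=\infty$ limit.

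For Lipschitz $f$, the Euler error per neuron is uniform in $N$ on the event $\|J\|_{\rm op}\le3g$. The limit is then unique and describes Eq. (1) itself.

**Geometry.** Realize a solution by Gaussian processes $h^1,h^2$ with covariance $Q(1)$ and cross-covariance $Q(u)$. In each replica set

$$\phi_t=e^{-t}\phi_0+\int_0^te^{s-t}f(h_s)\,ds,$$

where the initial values are standard Gaussians with correlation $u$, independent of $h$. By Eq. (2), $\phi$ and $h$ have the same covariances. The curve $\phi_t$ is continuously differentiable in $L^2$, and $e^{-t}\le\sigma_t\le1$.

Let $\theta_{ts}\in[0,\pi/2]$ be the angle between $\phi_t$ and $\phi_s$. Let $\kappa_t$ be the speed of $\phi_t/\sigma_t$, and put $A_t=\|f(h_t)\|/\sigma_t$. Splitting $f(h_t)=\phi_t+\dot\phi_t$ into radial and tangential parts gives

$$\kappa^2=A^2-(1+\dot\sigma/\sigma)^2,\qquad \theta_{ts}\le\int_s^t\kappa_r\,dr\quad(s\le t).\tag{A1}$$

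For $u=1-\epsilon\in[0,1)$, define

$$D=Q(1)-Q(u),\qquad G=F(\rho(1))-F(\rho(u))\ge0,\qquad \epsilon_t=D_{tt}.$$

The drop equals $\epsilon_t/\sigma_t^2$. From Eq. (2),

$$e^{t+t'}D_{tt'}=\epsilon+\int_0^t\!\!\int_0^{t'}e^{r+r'}G_{rr'},\qquad \dot\epsilon_t=-2\epsilon_t+2\int_0^te^{s-t}G_{ts}\,ds.\tag{A2}$$

In particular, $e^{t+t'}D_{tt'}$ is nondecreasing in both times. Also $D_{ts}\le\sqrt{\epsilon_t\epsilon_s}$, because $D$ is positive.

## Appendix B: Propagation of the signal

Define

$$\gamma_t=\frac{f_1(t)}{\sigma_t},\qquad \Gamma_t=\int_0^t\gamma,\qquad E_t=\Gamma_t-t,\qquad \chi=\frac{A^2-\gamma^2}{\gamma}.$$

Let $H_{rs}(\rho)=\sum_{n\ge3}f_n(r)f_n(s)\rho^n$ be the nonlinear part of $F$. Iterating the linear part of Eq. (2) sums to a Bessel function, as for linear random networks [13]:

$$Q_{tt'}(u)=uR_{tt'}(0,0)+\int_0^t\!\!\int_0^{t'}R_{tt'}(r,r')\,H_{rr'}\big(\rho_{rr'}(u)\big).\tag{B1}$$

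With $x=\Gamma_t-\Gamma_r$ and $x'=\Gamma_{t'}-\Gamma_{r'}$, the propagator is

$$R_{tt'}(r,r')=e^{r+r'-t-t'}I_0\big(2\sqrt{xx'}\big)\asymp e^{E_t-E_r+E_{t'}-E_{r'}}\frac{e^{-(\sqrt x-\sqrt{x'})^2}}{(1+xx')^{1/4}}.\tag{B2}$$

We use the standard facts $I_0(x)\asymp e^x/\sqrt{1+x}$ and $1-1/x\le I_0'(x)/I_0(x)\le1$ [14]. The coefficient of $u$ in Eq. (B1) gives

$$q_t:=\sigma_t^2a_t=e^{-2t}I_0(2\Gamma_t)\asymp e^{2E_t}/\sqrt{1+\Gamma_t}.\tag{B3}$$

In particular, $a_t\ge e^{-2t}$.

**Comparison.** Suppose a continuous $X\ge0$ satisfies $e^{t+t'}X_{tt'}\le X_0+\iint b_rb_{r'}e^{r+r'}X_{rr'}$, with $b\ge\gamma$. The same iteration gives

$$X_{tt}\le X_0e^{-2t}I_0\Big(2\int_0^tb\Big)\le X_0\,q_t\exp\Big(2\int_0^t(b-\gamma)\Big).\tag{B4}$$

For $u\in[0,1]$, positivity gives $\rho_{rs}(u)^2\le k_r(u)k_s(u)$. By Cauchy–Schwarz, $X=Q(u)$ satisfies the hypothesis with $b^2=\gamma^2+(A^2-\gamma^2)k(u)^2$. Therefore

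$$k_t(u)\le u\,a_t\exp\Big(\int_0^t\chi_sk_s(u)^2ds\Big),\qquad a_t\ge\exp\Big(-\int_0^t\chi\Big).\tag{B5}$$

The second inequality is the case $u=1$.

**Total rotation.** Equation (A1) gives $\kappa^2\le2A(A-1-\dot\sigma/\sigma)$, where the bracket is nonnegative. We have $A-\gamma\le\chi/2$, and Eq. (B3) gives

$$\log\sigma=E-\tfrac14\log(1+\Gamma)-\tfrac12\log a+O(1).$$

Integrating and using Eq. (B5), we obtain

$$\int_s^t\kappa^2\le C\max_{[s,t]}A\cdot\Big(1+\int_0^t\chi+\log\frac{1+\Gamma_t}{1+\Gamma_s}\Big).\tag{B6}$$

## Appendix C: Proof of Theorem 1

### 1. Rotation limits decorrelation

**Lemma.** *Let $|f|\le1$. Suppose that on $[0,t_*]$ we have $\sigma\ge\sigma_*>0$, and $\theta_{rs}\ge\kappa_*|r-s|$ whenever $|r-s|\le\ell$, with $\kappa_*,\ell>0$. Put $m_t=\max_{s\le t}\epsilon_s$. Then, for $t\le t_*$,*

$$\dot\epsilon_t\le Cm_t\log(e/m_t),\qquad \epsilon_t\le e\,\epsilon^{\exp(-Ct)},\tag{C1}$$

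*where $C$ depends only on $\sigma_*,\kappa_*,\ell$.*

*Proof.* Let $X,Y$ be centered Gaussians with variance $\sigma_r^2$ and correlation $\rho=\cos\vartheta\ge0$. They are the values at $0$ and $\vartheta$ of a stationary Gaussian sinusoid, which crosses any level at most twice per period. A given level therefore separates them with probability at most $\vartheta/\pi$. Since $f$ is monotone with total variation at most $2$,

$$\sum_nf_n(r)^2(1-\rho^n)=\tfrac12\|f(X)-f(Y)\|^2\le\langle|f(X)-f(Y)|\rangle\le\frac{2\vartheta}\pi\le\sqrt{1-\rho}.$$

The inequality $n\rho^{n-1}\le(1-\rho^n)/(1-\rho)$ and Cauchy–Schwarz now give $F_{ts}'(\rho)\le(1-\rho)^{-1/2}$. For $s\le t$, the two correlations defining $G_{ts}$ differ by at most $\delta=m_t/\sigma_*^2$. Integration gives

$$G_{ts}\le\frac{\pi\delta}{\sqrt\delta+\theta_{ts}}.\tag{C2}$$

Within any interval of length $\ell$, the set $\{s:\theta_{ts}\le x\}$ has diameter at most $2x/\kappa_*$, by the triangle inequality. Its total weight under $e^{s-t}ds$ on $[0,t]$ is thus at most $Cx$. The right side of Eq. (C2) decreases with the angle, so

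$$\int_0^te^{s-t}G_{ts}\,ds\le C\delta\int_0^{\pi/2}\frac{dx}{\sqrt\delta+x}\le Cm_t\log(e/m_t).$$

Equation (A2) gives the first claim. The same bound holds for $\dot m_t$ almost everywhere, and integrating it gives the second. ∎

### 2. High gain

Fix $g_0$ such that $\|f(\sigma Z)-\operatorname{sign}Z\|\le1/50$ for all $g\ge g_0$ and $\sigma\ge1/4$. Let $g\in[g_0,\infty]$.

*The activity stays above $1/4$.* Suppose $\sigma$ first reaches $1/4$ at time $t$. Then $t\ge\log4$, and $\theta_{ts}\le4(t-s)$ by Eq. (A1). The signs of $h_t$ and $h_s$ have correlation $1-2\theta_{ts}/\pi$. Keeping only lags up to $\pi/8$, we get

$$\sigma_t\dot\sigma_t=-\frac1{16}+\int_0^te^{s-t}F_{ts}(\cos\theta_{ts})\,ds\ge-\frac1{16}+\frac{\pi e^{-\pi/8}}{16}-\frac2{50}>0.$$

This is a contradiction. Hence $\sigma>1/4$ and $\kappa\le A\le4$ at all times. With $\ell=10^{-4}$, it follows that

$$\|f(h_r)-\operatorname{sign}h_s\|\le\tfrac1{50}+\sqrt{16\ell/\pi}\le\tfrac1{16}\qquad(|r-s|\le\ell).\tag{C3}$$

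*The kernel is continuous.* Write $e^t\phi_t=\phi_0+y_t$, where $y_t\perp\phi_0$. The Gram determinant of $\phi_0+y_t$ and $\phi_0+y_s$ is at least $\|y_t-y_s\|^2$. Hence $\sin\theta_{ts}\ge e^{-t-s}\|y_t-y_s\|$.

By Eq. (C3), $\|y_t-y_s\|\ge|t-s|/2$ for $|t-s|\le\ell$. This norm does not decrease when the interval is enlarged, because $F\ge0$. For each finite $t_*$, therefore,

$$\theta_{ts}\ge c(t_*)|t-s|\qquad(s,t\le t_*).\tag{C4}$$

The lemma shows that $k_t$ is continuous at $1$, and so on all of $[0,1]$.

*The state never stops rotating.* Fix $s$. By continuity, some $u$ has $k_s(u)=\cos(\pi/4)$. For this pair of stimuli, $\phi^1_s$ and $\phi^2_s$ are at angle $\pi/4$. The variables $\operatorname{sign}h_s^1$ and $\operatorname{sign}h_s^2$ have correlation $1/2$, so they are at angle $\pi/3$.

Let $\psi_s$ be the angle between $\operatorname{sign}h_s$ and the line through $\phi_s$. It is the same in both replicas and does not depend on $u$. The triangle inequality gives $\pi/3\le\pi/4+2\psi_s$, so

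$$\sin\psi_s\ge\sin(\pi/24)>1/8.\tag{C5}$$

For $0\le t-s\le\ell$, Eqs. (C3) and (C5) place $\phi_t$ at distance at least $(1-e^{s-t})/16$ from that line. Thus $\theta_{ts}\ge(t-s)/32$. The lemma now applies with constants independent of $g$ and $t_*$:

$$1-k_t(1-\epsilon)\le16e\,\epsilon^{\exp(-Ct)}.\tag{C6}$$

*The signal decays.* The first and third Hermite coefficients of the sign function are $\sqrt{2/\pi}$ and $-1/\sqrt{3\pi}$. Hence $0.7\le\gamma\le4$, $f_3\le-0.3$, and $\chi\le C$. In particular, $H_{rs}(\cos\theta_{rs})\ge c$ for $|r-s|\le1/4$.

Keep only this strip in Eq. (B1), with $u=1$ and $t'=t$. By Eq. (B2) and $\sigma_t\le1$, the function $Y=e^{-2E}$ satisfies

$$Y_t\ge c\int_0^t\frac{Y_s\,ds}{\sqrt{1+t-s}}\qquad(t\ge1).$$

The weight is not integrable at infinity. So there is a constant $t_0$ such that $Y_t\ge3\min_{[t-t_0,t]}Y$ for all $t\ge t_0$. The minimum of $Y_s2^{-s/t_0}$ over any interval $[0,t]$ is therefore attained in $[0,t_0]$, where it is bounded below. By Eq. (B3),

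$$a_t\le C/Y_t\le Ce^{-ct}.$$

With Eq. (C6), this proves the first inequality of Eq. (5) for $g\ge g_0$. It also gives $\int_0^\infty\chi a^2\le C$.

### 3. Bounded gain

Let $g\le g_0$. This range includes the transition to chaos. Define

$$\zeta=\max\{gT'(0)-1,0\},\qquad w_t=1+\zeta^2t,\qquad \tilde\gamma=g\|T'(g\sigma Z)\|.$$

Gaussian integration by parts gives $\gamma=g\langle T'(g\sigma Z)\rangle$ and $f_3=(g\sigma)^2\langle ZT''(g\sigma Z)\rangle/\sqrt6$. Also $\tilde\gamma^2=\sum_n nf_n^2/\sigma^2\ge A^2$.

Both tanh and erf satisfy $T'>0$ and $T'(0)-T'(y)\asymp\min(y^2,1)$. They also satisfy $yT''(y)\le0$ everywhere and $yT''(y)\le-cy^2$ on $[-1,1]$. These facts give

$$\gamma\asymp g,\qquad gT'(0)-C\sigma^2\le\gamma\le\tilde\gamma\le gT'(0)-cg^3\sigma^2,$$

$$\tilde\gamma-\gamma\le C\sigma^4,\qquad\chi\le C\sigma^4,\qquad f_3\le-c(g\sigma)^3.\tag{C7}$$

*Roughness.* We have $\dot\sigma\le\sigma(\tilde\gamma-1)\le\sigma(\zeta-c\sigma^2)$. For $gT'(0)\le1/2$, the last step uses $\sigma\le1$. Integration gives

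$$\sigma_t^2\le C\big(\zeta+(1+t)^{-1}\big),\qquad\int_0^t\sigma^4\le Cw_t.\tag{C8}$$

By Cauchy–Schwarz, $G_{rs}\le\tilde\gamma_r\tilde\gamma_sD_{rs}$. Equation (B4) with $X=D$ yields

$$1-k_t(1-\epsilon)\le\min\{1,\epsilon e^{Cw_t}\}\le e^C\epsilon^{1/w_t}.\tag{C9}$$

*Signal.* We show that $a_t\le C/w_t$. First suppose that $w_t$ exceeds a large constant. Then $g\asymp1$, $\gamma\asymp1$, and $t$ is large. Moreover, $\zeta t=\sqrt{(w_t-1)t}$ exceeds any prescribed multiple of $\log t$.

Since $q_t\le1$, Eq. (B3) gives $E_t\le C\log t$. Equation (C7) gives $E_t\ge\zeta t-C\int_0^t\sigma^2$. Hence $\int_0^t\sigma^2\ge c\zeta t$. By the upper bound (C8), there is a constant $c_1>0$ for which

$$\mathcal A=\{s\in[2c_1t,(1-c_1)t]:\sigma_s^2\ge c_1\zeta\}$$

has measure at least $c_1t$.

Equation (B6) gives $\int_{c_1t}^t\kappa^2\le C\zeta^2t$. Put $\ell=c_2/\zeta$ with $c_2\le1$, so that $\ell\le\min(c_1t,\sqrt t)$. By Fubini,

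$$\int_{\mathcal A}\Big(\ell\int_{s-\ell}^s\kappa^2\Big)ds\le Cc_2^2t.$$

For a small constant $c_2$, the bracket is at most $1$ on at least half of $\mathcal A$.

Take such an $s$ and any $r\in[s-\ell,s]$. Then $\theta_{rs}\le1$ by Cauchy–Schwarz, and $\sigma_r\ge\sigma_s/e$ because $\dot\sigma\le\zeta\sigma$. The cubic term of $H$ gives

$$H_{rs}(\cos\theta_{rs})\ge c\sigma_s^6\ge c\zeta^2q_s/a_s.$$

On $[c_1t,t]$ we have $|\gamma-1|\le C\zeta$, so $|E_s-E_r|\le C$. In Eq. (B2), $x,x'\asymp t$ and $|x-x'|\le C\sqrt t$. Therefore $R_{tt}(r,s)\asymp q_t/(q_s\sqrt t)$.

These pairs $(r,s)$ have area at least $ct/\zeta$. Inserting them in Eq. (B1) at $u=1$ and dividing by $q_t$ gives

$$a_t\le Cw_t^{-1/2}\max_{s\in[c_1t,t]}a_s.$$

After enlarging $C$, this also holds when $w_t$ is bounded. Applying it twice gives $a_t\le C/w_t$.

With Eq. (C9), this proves the first inequality of Eq. (5) for $g\le g_0$. Equations (C7) and (C8) also give

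$$\int_0^\infty\chi a^2\le C\int_0^\infty\frac{\zeta^2+(1+s)^{-2}}{(1+\zeta^2s)^2}\,ds\le C.$$

### 4. The signal fraction controls the smooth part

We have shown that $\int_0^\infty\chi a^2\le C$ at every gain. Choose $u_0\le1/2$ with $e^{4Cu_0^2}<2$. Equation (B5) and continuity in time give $k_t(u_0)\le2u_0a_t\le a_t$ for all $t$. By monotonicity, $k_t(u)\le a_t$ for $u\le u_0$.

For $u=u_0^p$ with $0<p<1$, the Taylor coefficients of $k_t$ are nonnegative and sum to at most $1$. Jensen's inequality gives $k_t(u)\le k_t(u_0)^p\le a_t^p$. Since $p\ge(1-u)/\log(1/u_0)$, the second inequality of Eq. (5) follows. ∎

## Appendix D: Proof of Theorem 2

Here $F(\rho)=\frac2\pi\arcsin\rho$, and Appendix C2 applies.

### 1. Exact exponent

Fix $t_*$ and put $L_t=\log(1/\epsilon_t)$. As $\epsilon\to0$, Eq. (C1) gives $L_t\to\infty$ uniformly on $[0,t_*]$. Since $m_t\le e^{2t_*}\epsilon_t$ and $\dot\epsilon_t\ge-2\epsilon_t$, it also gives $|\dot L_t|\le CL_t$.

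Fix $t\in(0,t_*]$ and split the integral in Eq. (A2) according to the lag $x=t-s$. Equations (C2) and (C4) give $G_{ts}\le C\epsilon_t/(\sqrt{\epsilon_t}+x)$. The lags $x<L_t\sqrt{\epsilon_t}$ and $x>L_t^{-2}$ therefore contribute $O(\epsilon_t\log L_t)$.

On the remaining lags, the following estimates hold uniformly. The bound on $\dot L$ gives $\epsilon_s\sim\epsilon_t$. Monotonicity gives $e^{-x}\epsilon_s\le D_{ts}\le e^x\epsilon_t$, so $D_{ts}\sim\epsilon_t$. Also $\theta_{ts}\sim\kappa_tx$, and thus $D_{ts}\ll\theta_{ts}^2\ll1$. Differentiating the arcsine yields

$$G_{ts}\sim\frac2\pi\frac{\epsilon_t}{\sigma_t^2\kappa_tx}.$$

The integral of $dx/x$ over this range is $L_t/2-3\log L_t$. Hence

$$\frac{\dot L_t}{L_t}\longrightarrow-\frac{2}{\pi\sigma_t^2\kappa_t}.$$

By Eq. (A1), $\sigma\kappa=\sqrt{1-(\sigma+\dot\sigma)^2}$. Dominated convergence now gives $L_t/L_0\to\beta_t$.

Finally, $\sigma\kappa=\sin\psi$, so Eq. (C5) gives $1/32\le\sigma^2\kappa\le1$. Together with $a_t\ge e^{-2t}$, this proves the bounds on $\beta_t$.

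### 2. Spectrum

Write $\beta=\beta_t\in(0,1)$. Let $\Lambda_l$ be the eigenvalue on spherical harmonics of degree $l$. It vanishes for even $l$, so we consider only odd degrees.

For the kernel $u^n$, the Funk–Hecke formula gives the ratio $(n-l)/(n+l+d+1)$ between the eigenvalues of degrees $l+2$ and $l\le n$ [15]. Eigenvalues of degree above $n$ vanish. Since $k_t$ has nonnegative Taylor coefficients, $\Lambda_{l+2}\le\Lambda_l$.

Let $b_l\asymp l^{d-1}\Lambda_l$ be the eigenvalue times its multiplicity. Let $P_l$ be the Gegenbauer polynomial with $P_l(1)=1$. Part (a) gives

$$\sum_lb_l\big(1-P_l(\cos\varphi)\big)=1-k_t(\cos\varphi)=\varphi^{2\beta+o(1)}.\tag{D1}$$

We use two standard bounds. First, $|P_l(\cos\varphi)|\le C(l\varphi)^{-(d-1)/2}$ for $0<\varphi\le\pi/2$ [16]. Second, $0\le1-P_l(\cos\varphi)\le\min(2,l^2\varphi^2)$, by Bernstein's inequality.

Taking $\varphi=C/L$ with $C$ large gives $\sum_{l\ge L}b_l\le L^{-2\beta+o(1)}$. Monotonicity then gives $\Lambda_L\le L^{-d-2\beta+o(1)}$.

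For the reverse bound, fix $\delta>0$ and take $\varphi=L^{-1-\delta}$. By the tail bound, the degrees $l<L$ contribute at most $\varphi^2L^{2-2\beta+o(1)}$ to Eq. (D1). The degrees $l>L^{1+2\delta}$ contribute at most $L^{-2\beta(1+2\delta)+o(1)}$. Both contributions are negligible, so

$$C\Lambda_LL^{d(1+2\delta)}\ge L^{-2\beta(1+\delta)+o(1)}.$$

Letting $\delta\to0$ gives $\Lambda_L=L^{-d-2\beta+o(1)}$. Degree $L$ corresponds to ranks $n\asymp L^d$, which proves Eq. (8).

### 3. Time to reach a fixed drop

Suppose $\epsilon_s\ge m$ and $\tau\le1$. On $[s,s+\tau]^2$ we have $D\ge e^{-2}m$ and $\theta_{rr'}\le4|r-r'|$. Hence $G_{rr'}\ge cm/(|r-r'|+\sqrt m)$, and Eq. (A2) gives

$$\epsilon_{s+\tau}\ge cm\tau\log(1+\tau/\sqrt m).$$

For $m=2^{-j}$ with $j$ above a constant $j_*$, a time $\tau=C/j$ therefore doubles the lower bound. Start from $j=\lceil\log_2(1/\epsilon)\rceil$ and sum these times. The drop reaches $2^{-j_*}$ within time $C\log\log(1/\epsilon)$. The signal bound follows from $a_t\ge e^{-2t}$. ∎

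## Appendix E: Proof of Theorem 3

We first take $M=\infty$, so that $f(y)=(1-\mu)y+\mu\operatorname{sign}y$. For $\mu\le1/2$,

$$\gamma=1-\mu+\frac{\mu\sqrt{2/\pi}}{\sigma},\qquad\chi\le\frac{2\mu^2}{\sigma^2},\qquad H(\rho)=\frac{2\mu^2}\pi(\arcsin\rho-\rho).$$

Put $\delta=\eta/1000$ and $t_*=\delta/\mu^2$. Throughout, $\mu$ is small in terms of $\eta$.

### 1. The signal survives

For $t\le2/\mu$, Eq. (B3) and $\Gamma_t\ge(1-\mu)t$ give $\sigma_t^2\ge q_t\ge c\sqrt\mu$.

Let $y=\sqrt q$. For $t\ge1/\mu$ we have $(I_0'/I_0)(2\Gamma_t)\ge1-\mu$. As long as $a\ge1/2$, it follows that

$$\dot y\ge(1-\mu)\big[(1-\mu)y+\mu\sqrt{2a/\pi}\big]-y\ge\mu(1/4-2y).$$

Thus $\sigma\ge y\ge1/10$ for $t\ge2/\mu$, under the same condition. Equation (B5) then gives

$$a_t\ge\exp(-C\sqrt\mu-200\mu^2t).$$

For $t\le t_*$, this is at least $1-\eta/2>1/2$. By continuity, all these bounds hold up to $t_*$.

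On $\mathcal I=[t_*/2,t_*]$, Eq. (B3) gives $E_t=\frac14\log t_*+O(1)$. Using also Eq. (B6), we have there

$$q,\sigma,\gamma,A\asymp1,\qquad|E_t-E_s|\le C,\qquad\int_{\mathcal I}(\kappa^2+\mu^2)\le C.\tag{E1}$$

### 2. Amplification in one time window

Let $\tilde G=H(\rho(1))-H(\rho(1-\epsilon))\ge0$. Equation (B1) gives

$$D_{tt'}=\epsilon R_{tt'}(0,0)+\int_0^t\!\!\int_0^{t'}R_{tt'}(r,r')\,\tilde G_{rr'}.\tag{E2}$$

If $D_{rr'}\ge m$, $m\le1/8$, and $\theta_{rr'}\le1/2$, the formula for $H'$ gives

$$\tilde G_{rr'}\ge\frac{c\mu^2m}{\theta_{rr'}+\sqrt m}.\tag{E3}$$

To a window $W=[s,s+3\tau]\subset\mathcal I$ with $\tau\ge1$, attach the block

$$\mathcal B=\{(r,r'):s+\tau\le r\le s+2\tau,\ 0\le r'-r\le\sqrt\tau\}$$

and the three numbers

$$v=\mu^2\tau,\qquad K=\int_W(\kappa^2+\mu^2),\qquad S=\mu\iint_{\mathcal B}\tilde G.$$

Suppose $W$ directly follows a window that is at most twice as long and has $S\ge2^{-j}$. Between the two blocks, Eq. (B2) has $x,x'\asymp\tau$ and $|x-x'|\le C\sqrt\tau$, by Eq. (E1). Hence $R\ge c/\sqrt\tau$, and Eq. (E2) gives

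$$D\ge m:=c\,2^{-j}/\sqrt v\qquad\text{on }\mathcal B.$$

Assume also that $v\ge2^{-j/3}$ and that $j$ exceeds a large constant. Then $m\le1/8$. Since $K\ge3v$, we also have $K/m\ge c\,2^{j/2}$.

For each lag $z\le\sqrt\tau$, Eq. (A1) and Cauchy–Schwarz give

$$\int_{s+\tau}^{s+2\tau}\theta_{r,r+z}^2\,dr\le z^2K.$$

Thus $\theta_{r,r+z}\le z\sqrt{2K/\tau}$ for at least half of these $r$. Because $K\le C$, this bound is at most $1/2$ for $z\le c\sqrt\tau$. Integrating Eq. (E3) over those $r$ and $z$ shows that the new window has

$$S\ge\frac{c\,m\,v^{3/2}}{\sqrt K}\log\big(1+c\sqrt{K/m}\big)\ge c_*\,2^{-j}\frac{jv}{\sqrt K},\tag{E4}$$

with an absolute constant $c_*>0$. The lower bound on $S$ therefore doubles if $c_*jv\ge2\sqrt K$.

### 3. The cascade

Start with a window at $t_*/2$ that has $\tau=1$. On its block, $D_{rr'}\ge e^{-1}\epsilon_r\ge e^{-1}\epsilon q_r\ge c\epsilon$. Since $\kappa\le C$, Eq. (E3) gives $S\ge c\mu^3\epsilon\ge2^{-j_0}$ for an integer $j_0\le C\log(1/\mu\epsilon)$.

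Set $v_{j_0+1}=\mu^2$. Append consecutive windows for $j=j_0,j_0-1,\dots,j_*+1$, where $j_*$ is a large constant. Let $v_j$ be the smallest value satisfying

$$v_j\ge\max\{\mu^2,\ v_{j+1}/2,\ 2^{-j/3}\},\qquad c_*jv_j\ge2\sqrt{K_j}.$$

For this definition, integrate only over the part of each window inside $\mathcal I$. Then $K_j$ is bounded and $v_j$ exists. By continuity, one of the two conditions is an equality, so

$$v_j\le\mu^2+\frac{v_{j+1}}2+2^{-j/3}+\frac{2\sqrt{K_j}}{c_*j}.$$

The windows do not overlap, so $\sum_jK_j\le C$ by Eq. (E1). Summing and applying Cauchy–Schwarz gives

$$\sum_jv_j\le C\big(\mu^2j_0+j_*^{-1/2}\big).$$

Choose $j_*$ large and $\mu^2=c_\eta/\log(1/\epsilon)$ with $c_\eta$ small, both constants depending only on $\eta$. For small $\epsilon$, the sum is then at most $\delta/12$. All windows thus lie in $[t_*/2,3t_*/4]$, and Eq. (E4) applies at every step.

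The last block has $S\ge2^{-j_*}$. By Eq. (B2), the propagator from this block to $(t_*,t_*)$ is at least $c/\sqrt{t_*}$. Equation (E2) gives

$$1-k_{t_*}(1-\epsilon)\ge\epsilon_{t_*}\ge c\,2^{-j_*}/\sqrt\delta=:2\Delta.$$

This bound and $a_{t_*}\ge1-\eta/2$ hold for every solution with $M=\infty$. By the compactness argument in Appendix A, every sufficiently large finite $M$ gives a drop of at least $\Delta$ and $a_{t_*}\ge1-\eta$. Finally, $t_*=(\delta/c_\eta)\log(1/\epsilon)$. ∎
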